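# Agnostic Learning of Gaussians with Leading Constant One in Hellinger Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from an arbitrary distribution on $\mathbb R^d$, how closely can an efficient learner match the best Gaussian fit? In total variation, even a constant factor is out of reach for efficient statistical query algorithms. In squared Hellinger distance, the known efficient methods lose logarithmic factors, while the known constant-factor estimators have no known efficient implementation. We show that the leading constant can be one. If $\mathrm{opt}$ is the error of the best Gaussian, a polynomial-time algorithm attains error $\mathrm{opt}+O(\mathrm{opt}^{5/4})+\gamma$ from $O(d^2/\gamma)+d^2\,\mathrm{polylog}\,d$ samples, with dimension-free constants. We also determine the second-order term. Its statistical limit is $\Theta(\mathrm{opt}^2\log^2(1/\mathrm{opt}))$. The value $O_k(\mathrm{opt}^{2-1/k})$ is attainable in time $d^{O(k)}$, and improving on it has statistical query complexity $d^{\Omega(k)}$. The method estimates an entry of a Gram matrix of square-root densities. It extends to other exponential families and to the tomography of mixed product states.

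## 1. Introduction

Data rarely follow the model that is fitted to them, so a learner should be compared with the best member of the model. Let $P$ be an unknown distribution and $\mathcal Q$ a family of distributions. Write

$$H^2(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2,\qquad \mathrm{opt}=\inf_{Q\in\mathcal Q}H^2(P,Q).$$

From independent samples of $P$, we want $\hat Q\in\mathcal Q$ with

$$H^2(P,\hat Q)\le A\cdot\mathrm{opt}+\gamma, \tag{1}$$

where $\gamma>0$ is a prescribed accuracy and $A$ is as small as possible. Nothing is assumed about $P$. It need not have a density or a mean.

Estimators built from robust tests satisfy (1) with a constant $A$ (Birgé, 2006; Baraud et al., 2017). It is not known how to compute them efficiently in high dimension, even for Gaussians. Algorithmic robust statistics does provide efficient Gaussian learners (Diakonikolas et al., 2016), but its guarantees give $A=\mathrm{polylog}(1/\mathrm{opt})$. For total variation loss, an unbounded factor is unavoidable for efficient statistical query (SQ) algorithms (Diakonikolas, Kane & Stewart, 2017). This leaves the question of which factor is attainable in polynomial time under Hellinger loss.

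| Method | Time | Bound on $H^2(P,\hat Q)-\gamma$ |
|---|---|---|
| Birgé (2006); Baraud et al. (2017) | no polynomial bound known | $O(\mathrm{opt})$ |
| Diakonikolas et al. (2016) | polynomial | $\mathrm{opt}\cdot\mathrm{polylog}(1/\mathrm{opt})$ |
| Corollary 3.1 | polynomial | $\mathrm{opt}+O(\mathrm{opt}^{5/4})$ |
| Theorem 3.2(a) | $d^{O(k)}\mathrm{poly}(1/\gamma)$ | $\mathrm{opt}+O_k(\mathrm{opt}^{2-1/k})$ |
| Theorem 3.2(b) | unrestricted | $\mathrm{opt}+O(\mathrm{opt}^2\log^2(e/\mathrm{opt}))$ |

*Table 1. Agnostic learning of a Gaussian with unknown mean and covariance.*

We show that the answer is $1+o(1)$ as $\mathrm{opt}\to0$, uniformly in the dimension. Our starting point is the certificate of Weber et al. (2022). They represent distributions by square-root densities and use positivity of a Gram matrix to confine one of its entries, which cannot be observed, to an interval. When their test function is the score of a model, this entry is the gradient of the Hellinger affinity. We estimate it in all directions at once, with error of smaller order than the length of that interval.

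The contributions are as follows.

- For exponential families with subexponential statistics, we turn a rough initial fit into one with leading constant one.
- For Gaussians, this gives a polynomial-time learner whose sample size is optimal up to an additive $d^2\,\mathrm{polylog}\,d$. We also obtain leading constant one for mixed product states with eigenvalues bounded away from zero.
- For Gaussians, we prove matching upper and lower bounds on the second-order term, and an SQ lower bound that matches our trade-off between time and accuracy.

## 2. Agnostic Learning for Blackbox Exponential Families

Fix a measure that dominates all distributions involved. Let $\psi_P=\sqrt p$, a unit vector in $L^2$, and put

$$D(P,Q)=\|\psi_P-\psi_Q\|=\sqrt2\,H(P,Q).$$

Let $\mathcal Q$ be a full, minimal exponential family of dimension $m$. For $Q\in\mathcal Q$, let $T=T_Q$ be its sufficient statistic, standardized so that $\mathbb E_QT=0$ and $\mathbb E_QTT^\top=I$. The family consists of all normalizable tilts $Q_\theta\propto e^{\langle\theta,T\rangle}Q$. We write $T_v=\langle v,T\rangle$.

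**Definition 2.1.** For $B\ge1$, the distribution $Q$ is *$B$-regular* if $\mathbb E_Q\exp(|T_v|/B)\le2$ for all unit vectors $v$.

The learner accesses the family through two operations: evaluating $T_Q$ and passing from $Q$ to $Q_\theta$. For Gaussians, both are elementary matrix computations.

Suppose that the current fit $Q$ satisfies $D(P,Q)\le\rho$. For a unit vector $v$, the Gram matrix of $\psi_P,\psi_Q,T_v\psi_Q$ is

$$\begin{pmatrix}1&a&x\\a&1&0\\x&0&1\end{pmatrix},\qquad a=1-H^2(P,Q),\quad x=\langle\psi_P,T_v\psi_Q\rangle.$$

The determinant argument of Weber et al. gives $|x|\le\sqrt{1-a^2}\le\rho$. Collect these entries in the vector

$$g=2\langle\psi_P,T\psi_Q\rangle\in\mathbb R^m. \tag{2}$$

We will show that the best fit is $Q_{\theta^*}$ with $\theta^*=g+O(\rho^2)$. It therefore suffices to estimate $g$ with Euclidean error $o(\rho)$.

Samples reveal quadratic forms in $\psi_P$, whereas $g$ is linear in $\psi_P$. With $u=\psi_P-\psi_Q$, the two are related, for bounded $f$, by

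$$\mathbb E_Pf-\mathbb E_Qf=2\langle u,f\psi_Q\rangle+\langle u,fu\rangle. \tag{3}$$

For the unbounded functions $T_v$, the last term can be arbitrarily large. We control it by a projection in square-root coordinates. Given samples $X_1,\dots,X_n$, solve

$$\hat w=\arg\min_{w\in\mathbb R^n}\Big\{\sum_i(w_i-1)^2:\ \frac1n\sum_iw_i^2\,T(X_i)T(X_i)^\top\preceq(1+\sqrt\rho)^3I\Big\}, \tag{4}$$

and set

$$\hat g=\frac1n\sum_i\hat w_i^2\,T(X_i). \tag{5}$$

The constraint makes the quadratic term in (3) small. The projection changes the linear term very little, because its residual is almost orthogonal to every direction in which the constraint has slack. The learner replaces $Q$ by $Q_{\hat g}$, halves $\rho$, and repeats. A stopping rule removes the need to know $\mathrm{opt}$.

**Theorem 2.2.** *For every $B\ge1$ there are $c,C>0$ with the following property. Let $Q_0\in\mathcal Q$ be $B$-regular, let $P$ satisfy $H(P,Q_0)\le c$, and let $\gamma\in(0,1/2)$. Then a best fit $Q^*\in\mathcal Q$ exists. Given $Q_0$ and*

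$$Cm\big(\gamma^{-1}+\log^{15}(2m)\big)$$

*samples, a polynomial-time algorithm returns $\hat Q\in\mathcal Q$ such that, with probability at least $0.95$,*

$$H^2(\hat Q,Q^*)\le C\,\mathrm{opt}^{5/4}+\gamma,\qquad H^2(P,\hat Q)\le\mathrm{opt}+C\,\mathrm{opt}^{5/4}+\gamma.$$

The proof is in Appendices A and B. The first inequality says that the learner locates the best fit much more precisely than that fit approximates $P$. It also permits confidence amplification: repeat $O(\log(1/\delta))$ times and keep the output with the smallest median distance to the others.

Problem (4) is convex, and a top eigenvector provides a separation oracle. It can be solved to exponentially small error in polynomial time, and we ignore this numerical error.

## 3. Learning Specific Models

### 3.1 Gaussians

Let $\mathcal G_d$ be the family of nondegenerate Gaussians on $\mathbb R^d$. Here $m=d(d+3)/2$, and $T_Q$ lists the orthonormal Hermite polynomials of degrees one and two in the whitened variable.

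**Corollary 3.1.** *Let $\mathcal Q=\mathcal G_d$. A polynomial-time algorithm using $O(d^2/\gamma)+d^2\,\mathrm{polylog}\,d$ samples returns, for every $P$ and with probability at least $0.9$, a Gaussian satisfying*

$$H^2(P,\hat Q)\le\mathrm{opt}+O(\mathrm{opt}^{5/4})+\gamma.$$

The term $d^2/\gamma$ is necessary even when $\mathrm{opt}=0$. This follows from the total variation lower bound of Devroye et al. (2020) and the inequality $\mathrm{TV}\le\sqrt2H$.

### 3.2 Higher-Order Accuracy

Bounding a larger Gram matrix improves the second term.

**Theorem 3.2.** *Let $\mathcal Q=\mathcal G_d$. Each of the following bounds can be attained for every $P$ with probability at least $0.9$.*

*(a) For each fixed integer $k\ge2$, with $d^{O(k)}\mathrm{poly}(1/\gamma)$ time and samples,*

$$H^2(P,\hat Q)\le\mathrm{opt}+O_k(\mathrm{opt}^{2-1/k})+\gamma.$$

*(b) With $\tilde O(d^2/\gamma)$ samples and unrestricted time,*

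$$H^2(P,\hat Q)\le\mathrm{opt}+O\big(\mathrm{opt}^2\log^2(e/\mathrm{opt})\big)+\gamma.$$

### 3.3 Mixed Product States

Identity (3) also holds for purifications of quantum states. Let $F(\varrho,\sigma)=\|\sqrt\varrho\sqrt\sigma\|_1$ denote the fidelity.

**Corollary 3.3.** *Fix $\alpha\in(0,1/2]$. Let $\varrho$ be any state of $d$ qubits. Let $\varepsilon$ be the minimum of $1-F(\varrho,\sigma)$ over product states $\sigma$ whose factors have eigenvalues at least $\alpha$. Using $\mathrm{poly}(d,1/\gamma)$ time and nonadaptive single-qubit Pauli measurements, one can find, with probability at least $2/3$, a product state $\hat\sigma$ with*

$$1-F(\varrho,\hat\sigma)\le\varepsilon+O_\alpha(\varepsilon^{9/8})+\gamma.$$

The results of this section are proved in Appendix C.

## 4. Lower Bounds

The second-order term in Theorem 3.2(b) is optimal, even in one dimension and for estimators that may output any distribution.

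**Theorem 4.1.** *There is $c>0$ such that, for every sufficiently small $\varepsilon>0$ and every sample size, no estimator satisfies*

$$H^2(P,\hat Q)\le\mathrm{opt}+c\,\mathrm{opt}^2\log^2(e/\mathrm{opt})+\varepsilon^4$$

*with probability $2/3$ for all $P$ on $\mathbb R$ with $\mathrm{opt}\le\varepsilon$.*

An SQ algorithm accesses $P$ through expectations of $[-1,1]$-valued functions, each reported up to an additive tolerance. In this model, the growth of the exponent in Theorem 3.2(a) is necessary.

**Theorem 4.2.** *There is an absolute $c>0$, and for each $k\ge2$ a constant $c_k>0$, such that the following holds. Let $\varepsilon$ be sufficiently small in terms of $k$, and $d$ sufficiently large in terms of $k$ and $\varepsilon$. Any SQ algorithm that achieves*

$$H^2(P,\hat Q)\le\mathrm{opt}+c_k\,\mathrm{opt}^{2-1/k}+\varepsilon^4$$

*with probability $2/3$ for all $P$ on $\mathbb R^d$ makes at least $2^{d^c}$ queries or uses tolerance at most $d^{-ck}$.*

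Thus every second-order exponent below two is attainable in polynomial time. Exponent two is statistically attainable up to logarithms, but not by an SQ algorithm of polynomial complexity. The proofs are in Appendix D.

## 5. Related Work

Minimum Hellinger distance estimation goes back to Beran (1977), whose estimator uses a preliminary density estimate. Beran (1981) and Rieder (1994) study truncated-score estimators on shrinking Hellinger neighborhoods in fixed dimension. Our one-step update and the clipping in Theorem 3.2(b) follow that tradition. Kitamura et al. (2013) use Hellinger projections of empirical weights under moment restrictions. These results are asymptotic.

Birgé (2006) and Baraud et al. (2017) prove finite-sample bounds with constant factors for very general models. Compton & Li (2026) develop minimum-distance estimators for Hellinger loss, including for Gaussian mixtures and log-concave densities. Bousquet et al. (2019) determine the optimal factors for general finite classes in total variation and ask about Hellinger loss. For that loss, Modak et al. (2025) show that selection between two arbitrary hypotheses cannot have a factor below $2+\sqrt2$. Some assumption on the model is therefore needed for leading constant one.

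Efficient robust estimation in high dimension began with Diakonikolas et al. (2016) and Lai et al. (2016). Reweighting a sample until its covariance is bounded comes from this literature; see also Steinhardt et al. (2018) and the projection estimators of Zhu et al. (2022). Our contribution is to show that a projection in square-root coordinates recovers the Gram entries (2) to higher order. Theorem 4.2 uses the hidden-direction construction and polynomial moment correction of Diakonikolas, Kane & Stewart (2017).

Arulandu et al. (2025) reduce the tomography of mixed product states to classical robust estimation. They obtain trace-distance error $O(\mathrm{opt}\log(1/\mathrm{opt}))$, without an eigenvalue condition, and rule out a constant factor for efficient quantum SQ algorithms. Corollary 3.3 borrows their first step of measuring in the three Pauli bases.

## 6. Conclusion

Under Hellinger loss, efficient agnostic learning of Gaussians loses nothing to first order. The computational obstruction familiar from total variation reappears in the second-order term. The guarantees are informative when $\mathrm{opt}$ is below an absolute constant, which we have not optimized. The best guarantee for large $\mathrm{opt}$ remains open, as does the best second-order exponent attainable efficiently with $\tilde O(d^2/\gamma)$ samples.

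## A. Proofs

Constants may depend on $B$, and on $k$ or $\alpha$ where these occur. They never depend on the dimension.

### A.1 A Projection Lemma

**Lemma A.1.** *Let $\hat w$ be the projection of $\psi$ onto a closed convex subset $\mathcal C$ of a real Hilbert space. Suppose that $\xi\in\mathcal C$ and $\|\psi-\xi\|\le\delta$. Then $\|\psi-\hat w\|\le\delta$ and $\|\hat w-\xi\|\le\delta$. If also $\xi\pm z\in\mathcal C$, then*

$$|\langle\psi-\hat w,z\rangle|\le\delta^2/4.$$

*Proof.* Put $a=\psi-\hat w$ and $b=\hat w-\xi$. The projection satisfies $\langle a,y-\hat w\rangle\le0$ for all $y\in\mathcal C$. Taking $y=\xi$ gives $\langle a,b\rangle\ge0$, so $\|a\|^2+\|b\|^2\le\delta^2$. Taking $y=\xi\pm z$ gives $\pm\langle a,z\rangle\le\langle a,b\rangle\le\|a+b\|^2/4$. ∎

### A.2 Local Geometry

**Lemma A.2.** *Let $Q$ be $B$-regular and $\phi_\theta=\psi_{Q_\theta}$. Put $K=C_0B^2$, for a large absolute constant $C_0$, and $r=1/(4K)$.*

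*(a) On $|\theta|\le r$, the map $\theta\mapsto\phi_\theta$ is 1-Lipschitz and its second derivative has norm at most $K$. Moreover, $\partial_v\phi_0=T_v\psi_Q/2$ and $\mathbb E_{Q_\theta}T=\theta+O(|\theta|^2)$.*

*(b) Every tilt satisfies $D(Q,Q_\theta)\ge\min(|\theta|,r)/4$.*

*(c) If $|\theta|\le r$, then $Q_\theta$ is $8B$-regular.*

*Proof.* Let $\Lambda(\theta)=\log\mathbb E_Qe^{\langle\theta,T\rangle}$, which is nonnegative by Jensen's inequality. For $|\theta|\le1/(2B)$, Cauchy–Schwarz gives

$$\mathbb E_{Q_\theta}|f|\le(2\,\mathbb E_Qf^2)^{1/2}. \tag{6}$$

The exponential moments justify differentiation in $L^2$. For a unit vector $v$, let $\bar T_v=T_v-\mathbb E_{Q_\theta}T_v$. Then

$$\partial_v\phi_\theta=\tfrac12\bar T_v\phi_\theta,\qquad \partial_v^2\phi_\theta=\big(\tfrac14\bar T_v^2-\tfrac12\mathbb E_{Q_\theta}\bar T_v^2\big)\phi_\theta.$$

By (6), $\mathbb E_{Q_\theta}T_v^4=O(B^4)$. Together with polarization, this bounds the second derivative by $K$.

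It follows that $\|\partial_v\phi_\theta\|$ is within $K|\theta|$ of $1/2$, so it lies in $[1/4,3/4]$ when $|\theta|\le r$. Hence $\nabla^2\Lambda(\theta)=\mathrm{Cov}_{Q_\theta}(T)$ equals $I+O(|\theta|)$ in operator norm and is at least $I/4$. Integrating gives the expansion of the mean and completes (a).

For $|\theta|\le r$, Taylor's theorem gives $D(Q,Q_\theta)\ge|\theta|/2-K|\theta|^2/2\ge|\theta|/4$. Also,

$$\log\langle\phi_0,\phi_{s\theta}\rangle=\Lambda(s\theta/2)-\Lambda(s\theta)/2$$

is nonincreasing in $s\ge0$, by convexity. This proves (b).

Finally, (6) gives $\mathbb E_{Q_\theta}e^{|T_v|/(2B)}\le2$. Centering and whitening each increase the scale by a factor of at most two, which proves (c). ∎

Taking $\theta=rg/2$ in the Taylor expansion of $\langle\psi_P,\phi_\theta\rangle$, and using $|g|\le2$, shows that for every $P$,

$$\mathrm{opt}\le H^2(P,Q)-r|g|^2/16. \tag{7}$$

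By (b) and (c), all members of $\mathcal Q$ in a fixed $D$-neighborhood of $Q_0$ are $8B$-regular. In the rest of Appendix A, we use the constants $K,r$ for $8B$. We take a radius $\rho_0<r/8$ so small that this neighborhood contains the ball of radius $2\rho_0$ around $Q_0$, and assume $D(P,Q_0)\le\rho_0/2$.

**Lemma A.3.** *Let $Q\in\mathcal Q$ satisfy $D(P,Q)\le\rho\le\rho_0$. A best fit exists, and every best fit $Q^*=Q_{\theta^*}$ satisfies*

$$|\theta^*|\le8\rho,\qquad |\theta^*-g|=O(\rho^2).$$

*For all $Q'\in\mathcal Q$,*

$$H^2(P,Q')\le\mathrm{opt}+O\big(D^2(Q',Q^*)\big). \tag{8}$$

*Proof.* If $D(P,Q_\theta)\le\rho$, then $D(Q,Q_\theta)\le2\rho<r/4$, so $|\theta|\le8\rho$. Compactness gives a best fit, and it lies in the interior of the ball of radius $r$.

Both $\psi_P$ and $\phi_{\theta^*}$ are orthogonal to $\partial_v\phi_{\theta^*}$, the first by optimality and the second by normalization. For unit $v$, Lemma A.2(a) therefore gives

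$$|\langle\psi_P-\phi_{\theta^*},T_v\psi_Q\rangle|\le2\rho K|\theta^*|=O(\rho^2).$$

Taylor's theorem gives $\langle\phi_{\theta^*},T_v\psi_Q\rangle=\langle\theta^*,v\rangle/2+O(\rho^2)$. Thus $|g-\theta^*|=O(\rho^2)$.

For (8), write $Q'$ as the tilt of $Q^*$ by $\theta$. If $|\theta|\le r$, the linear term of the affinity vanishes by optimality, so the excess is at most $K|\theta|^2/2\le8KD^2(Q',Q^*)$. Otherwise $D(Q',Q^*)\ge r/4$, and (8) follows from $H^2\le1$. ∎

### A.3 From Gram Entries to a Learner

Let $\omega(\rho)$ be one of

$$\rho^{5/4},\qquad \rho^{2-1/k}\ \ (k\ge2),\qquad \rho^2\log(1/\rho).$$

For small $\rho$, each is increasing and satisfies $\rho^2\le\omega(\rho)=o(\rho)$ and $\omega(\rho)/4\le\omega(\rho/2)\le\omega(\rho)/2$.

**Proposition A.4.** *Let $Q$ be $B$-regular, let $D(P,Q)\le\rho$ with $\rho$ sufficiently small, and let $s\ge1$. From $s\,n(\rho)$ samples one can compute $\hat g$ with $|\hat g-g|=O(\omega(\rho))$, with failure probability at most $7/\sqrt s$, in each of the following cases.*

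| Case | $\omega(\rho)$ | $n(\rho)$ | Computation |
|---|---|---|---|
| (i) | $\rho^{5/4}$ | $m(\rho^{-5/2}+\rho^{-2}\log^3(2m))$ | polynomial |
| (ii), for Gaussian $Q$ | $\rho^{2-1/k}$ | $C_kd^{4k+4}+m\rho^{-4}$ | polynomial in the sample size |
| (iii) | $\rho^2\log(1/\rho)$ | $m\rho^{-4}$ | unrestricted |

This is proved in Appendix B. Together with Lemma A.3, it gives $|\hat g-\theta^*|\le C_1\omega(\rho)$ for a constant $C_1$.

**The learner.** Put $\rho_t=2^{-t}\rho_0$. For $t=0,\dots,J$:

1. Apply Proposition A.4 to $(Q_t,\rho_t)$ with fresh samples and $s=s_0\,2^{J-t}$, obtaining $\hat g_t$.
2. If $|\hat g_t|>r$, or if $t\ge1$ and $|\hat g_t|>17C_1\omega(\rho_t)$, return $Q_t$.
3. Otherwise let $Q_{t+1}$ be the tilt of $Q_t$ by $\hat g_t$.

If no round stops, return $Q_{J+1}$.

**Proof of Theorem 2.2.** Fix a best fit $Q^*$ and let $D_*=\sqrt{2\,\mathrm{opt}}\le\rho_0/2$. Let $t_*$ be the last $t\le J$ with $\rho_t\ge2D_*$. For a large absolute $s_0$, the failure probabilities in Proposition A.4 sum to at most $0.05$. Assume that no call whose hypothesis holds fails.

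We claim that every round $t\le t_*$ is completed and that

$$D(Q_{t+1},Q^*)\le C_1\omega(\rho_t). \tag{9}$$

For $t=0$, the hypothesis $D(P,Q_t)\le\rho_t$ holds by assumption. For $t\ge1$, induction gives

$$D(P,Q_t)\le D_*+C_1\omega(2\rho_t)\le\rho_t,$$

provided $\rho_0$ is small enough.

Write $Q^*$ as the tilt of $Q_t$ by $\theta_t^*$. Then $|\hat g_t-\theta_t^*|\le C_1\omega(\rho_t)$, and so $|\hat g_t|\le8\rho_t+C_1\omega(\rho_t)\le r$. For $t\ge1$, Lemma A.2(b) and induction also give

$$|\theta_t^*|\le4D(Q_t,Q^*)\le16C_1\omega(\rho_t).$$

The stopping rule is therefore not triggered, and the Lipschitz bound proves (9).

Every later completed round moves the fit by at most $17C_1\omega(\rho_t)$, whether or not its estimate is accurate. These bounds decrease geometrically. The iterates thus stay in the regular neighborhood, and

$$D(\hat Q,Q^*)=O(\omega(\rho_{t_*})),\qquad \rho_{t_*}\le\max(4D_*,\rho_J).$$

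Choose the smallest $J$ for which $\omega(\rho_J)^2$ is at most a sufficiently small multiple of $\gamma$. By (8), in all three cases,

$$H^2(\hat Q,Q^*)\le O(\omega(D_*)^2)+\gamma,\qquad H^2(P,\hat Q)\le\mathrm{opt}+O(\omega(D_*)^2)+\gamma. \tag{10}$$

In case (i), $\omega(D_*)^2=O(\mathrm{opt}^{5/4})$. The sample sizes form geometric series with total

$$O\big(m\rho_J^{-5/2}+m\rho_J^{-2}\log^3(2m)\big)=O\big(m/\gamma+m\log^{15}(2m)\big),$$

where the last step is Young's inequality. ∎

## B. Finite Sampling Errors

We prove Proposition A.4. Let $S=T_v$ for a unit vector $v$. Put $L=6B\log(1/\rho)$, let $S'$ be $S$ clipped to $[-L,L]$, and let $S''=S-S'$. For small $\rho$, regularity and Cauchy–Schwarz give

$$\mathbb E_Q\big[S^2\mathbf 1_{\{|S|>L\}}\big]\le\rho^2. \tag{11}$$

### B.1 Comparison Weights

Put $M=B\sqrt m\log(2m/\rho^2)$. A union bound over coordinates gives $Q(|T|>M)\le\rho^2$. For the analysis only, define

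$$\xi=\min\big(\sqrt{q/p},\,2\big)\,\mathbf 1_{\{|T|\le M\}}.$$

Then $0\le\xi\psi_P\le\psi_Q$, and $\xi\psi_P=\psi_Q$ outside the set

$$E=\{\psi_Q>2\psi_P\}\cup\{|T|>M\}.$$

On the first of these sets, $\psi_Q\le2|\psi_Q-\psi_P|$. Also, pointwise, $|1-\xi|\psi_P\le|\psi_P-\psi_Q|+\psi_Q\mathbf 1_{\{|T|>M\}}$. Consequently,

$$Q(E)\le5\rho^2,\qquad \mathbb E_P(1-\xi)^2\le4\rho^2. \tag{12}$$

Since $\langle g,v\rangle=\int(2\psi_P-\psi_Q)\psi_QS$, equations (11) and (12) imply

$$\big|\mathbb E_P[(2-\xi)\xi S]-\langle g,v\rangle\big|\le\|(2\psi_P+\psi_Q)\mathbf 1_E\|\,\|S\psi_Q\mathbf 1_E\|=O(L\rho^2). \tag{13}$$

Let $\bar g$ be the sample mean of $(2-\xi)\xi T$. Since $\mathbb E_P[\xi^2|T|^2]\le m$,

$$\mathbb E|\bar g-\mathbb E\bar g|^2\le4m/n. \tag{14}$$

Identify functions with their values on the sample, and use the inner product $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$. The variables $(1-\xi)^2$ lie in $[0,1]$. By (12) and the Chernoff bound,

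$$\|1-\xi\|_n\le3\rho \tag{15}$$

fails with probability at most $e^{-n\rho^2}\le e^{-s}$.

Finally, for any weights $\hat w$, put $y=\hat w-\xi$. The estimate (5) satisfies the identity

$$\langle\hat g,v\rangle=\langle\bar g,v\rangle+2\langle\hat w-1,S\xi\rangle_n+\langle y,Sy\rangle_n. \tag{16}$$

### B.2 Case (i)

Put $\eta=\sqrt\rho$, and let $\mathcal C$ be the feasible set of (4). We first show that, with high probability,

$$\|S\xi\|_n^2\le1+\eta,\qquad \|S'\xi\|_n^2\ge1-\eta\qquad\text{for all unit }v. \tag{17}$$

The matrices $\xi^2TT^\top$ are positive semidefinite, have norm at most $4M^2$, and have mean at most $I$. By the matrix Chernoff inequality (Tropp, 2012), the first bound fails with probability at most

$$m\exp\big(-n\eta^2/(12M^2)\big)\le m(2m)^{-s}\le2^{-s},$$

for sufficiently small $\rho$.

For the second bound, (11) and (12) give

$$\mathbb E_P[\xi^2S'^2]\ge1-\rho^2-5\rho^2L^2\ge1-\eta/2.$$

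Each map $t\mapsto\min(t^2,\xi(X_i)^2L^2)$ is $4L$-Lipschitz. Symmetrization and contraction therefore give

$$\mathbb E\sup_{|v|\le1}\Big(\mathbb E_P[\xi^2S'^2]-\|S'\xi\|_n^2\Big)\le8L\sqrt{m/n}.$$

The supremum is nonnegative. By Markov's inequality, the second bound fails with probability at most $16L\rho^{3/4}/\sqrt s\le1/\sqrt s$.

By (13) and (14), $|\bar g-g|=O(\rho^{5/4})$ except with probability $4/s$. Including (15), the total failure probability is at most $7/\sqrt s$. Assume that all these events hold.

By (17), $\xi$ and $(1\pm\eta S'/L)\xi$ belong to $\mathcal C$. Lemma A.1 yields

$$\|\hat w-1\|_n\le3\rho,\qquad \|y\|_n\le3\rho,\qquad |\langle\hat w-1,S'\xi\rangle_n|\le\frac{9L\rho^2}{4\eta}.$$

Since $S^2\ge S'^2+S''^2$, both $w=\xi$ and $w=\hat w$ satisfy

$$\|S''w\|_n^2\le(1+\eta)^3-\big(\sqrt{1-\eta}-3L\rho\big)^2=O(\eta).$$

Hence $\|S''\xi\|_n$ and $\|S''y\|_n$ are $O(\sqrt\eta)$. Splitting $S=S'+S''$ and applying Cauchy–Schwarz, we obtain

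$$|\langle\hat w-1,S\xi\rangle_n|=O(L\rho^2/\eta+\rho\sqrt\eta),\qquad |\langle y,Sy\rangle_n|=O(L\rho^2+\rho\sqrt\eta).$$

Both are $O(\rho^{5/4})$, uniformly in $v$. Identity (16) completes the proof. ∎

### B.3 Case (ii)

Replace the feasible set in (4) by

$$\mathcal C_k=\big\{w:\ \|fw\|_n^2\le32\cdot9^k\,\mathbb E_Qf^2\ \text{ for all polynomials }f\text{ of degree at most }2k\big\}.$$

In the Hermite basis, this is an eigenvalue bound on a Gram matrix of size at most $(d+1)^{2k}$. We use Gaussian hypercontractivity: a polynomial of degree $j$ satisfies $\|f\|_{L^b(Q)}\le(b-1)^{j/2}\|f\|_{L^2(Q)}$ for $b\ge2$.

Consider the empirical Gram matrix, with weights $\xi^2$, of the orthonormal Hermite polynomials of degree at most $2k+2$. Its mean is at most $I$. Since $\xi^4p\le4q$, every entry has variance $O_k(1/n)$. Markov's inequality for the squared Frobenius deviation shows that the matrix is at most $2I$, except with probability $1/s$.

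By (13) and (14), $|\bar g-g|=O(L\rho^2)$ except with probability $4/s$. Assume these events and (15).

If $f$ has degree at most $2k$, then Hölder's inequality and hypercontractivity give

$$\|f(1\pm S)\xi\|_n^2\le2\,\mathbb E_Q[f^2(1\pm S)^2]\le32\cdot9^k\,\mathbb E_Qf^2.$$

Thus $\xi\pm S\xi\in\mathcal C_k$, and also $\xi\in\mathcal C_k$. Lemma A.1 gives $\|y\|_n\le3\rho$ and $|\langle\hat w-1,S\xi\rangle_n|\le9\rho^2/4$.

The polynomial $S^k$ has degree at most $2k$, and both $\hat w$ and $\xi$ are feasible. So $\|S^ky\|_n=O_k(1)$. By Hölder's inequality,

$$|\langle y,Sy\rangle_n|\le\|y\|_n^{2-1/k}\,\|S^ky\|_n^{1/k}=O_k(\rho^{2-1/k}).$$

Now apply (16). ∎

### B.4 Case (iii)

Equations (3) and (11) give

$$|\mathbb E_PS'-\mathbb E_QS'-\langle g,v\rangle|\le(L+2)\rho^2. \tag{18}$$

The clipped linear functions $S'$ form a VC-subgraph class of dimension $O(m)$, bounded by $L$. The expected uniform deviation of their sample means is therefore $O(L\sqrt{m/n})$. Except with probability $1/\sqrt s$, this deviation is $O(L\rho^2)$.

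Choose $\hat g$ to minimize

$$\sup_{|v|=1}\Big|\langle\hat g,v\rangle-\frac1n\sum_iS'(X_i)+\mathbb E_QS'\Big|.$$

The value at $g$ is $O(L\rho^2)$, so the triangle inequality gives $|\hat g-g|=O(L\rho^2)$. ∎

## C. Proofs for Specific Models

**Proof of Corollary 3.1 and Theorem 3.2.** By hypercontractivity, every Gaussian is $B$-regular for an absolute $B$. We use the following result of Diakonikolas et al. (2016). Given $\tilde O(d^2/\beta^2)$ Gaussian samples, of which a $\beta$-fraction is corrupted, a polynomial-time algorithm returns, with probability at least $0.99$, a Gaussian within total variation $\beta\,\mathrm{polylog}(1/\beta)$ of the original.

Fix a small absolute $\beta$. If $\mathrm{opt}$ is below a sufficiently small multiple of $\beta^2$, some Gaussian is within total variation $\beta/100$ of $P$. By coupling and Markov's inequality, a sample from $P$ is then a $\beta$-corrupted Gaussian sample with probability at least $0.99$. Since $H^2\le\mathrm{TV}$, the resulting $Q_0$ is close enough to $P$ to start the learner.

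Now apply (10) with the three cases of Proposition A.4. Summing $s_02^{J-t}n(\rho_t)$ gives the stated sample sizes. If $\mathrm{opt}$ exceeds the constant threshold, all three bounds hold trivially, because $H^2\le1$. ∎

**Proof of Corollary 3.3.** We may assume that $\varepsilon$ and $\gamma$ are small in terms of $\alpha$. Put $\delta=\sqrt{2\varepsilon}$, and let $\sigma=\bigotimes_i\sigma_i$ attain $\varepsilon$. Take a product purification $\phi=\bigotimes_i\phi_i$. By Uhlmann's theorem, $\varrho$ has a purification $\psi$ such that $u=\psi-\phi$ has norm $\delta$.

*A comparison state.* Consider the real space of vectors $\sum_iA_i\phi$, where $A_i$ is Hermitian on qubit $i$ and $\operatorname{Tr}\sigma_iA_i=0$. Let $\sum_iA_i\phi$ now denote the projection of $u$ onto this space for the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Its terms are orthogonal, so $a_i=\|A_i\phi\|$ satisfies $\sum_ia_i^2\le\delta^2$. Define

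$$\phi'=\bigotimes_i\frac{\phi_i+A_i\phi_i}{\sqrt{1+a_i^2}}.$$

In the expansion of the numerators, the terms of order at least two have total squared norm $\prod_i(1+a_i^2)-1-\sum_ia_i^2=O(\delta^4)$. Hence $\|\psi-\phi'\|\le\delta+O(\delta^2)$. Let $\sigma'$ be the product state purified by $\phi'$.

Fix a Pauli basis. Let $S_i$ be its observable on qubit $i$, centered under $\sigma$, and let $S=\sum_iv_iS_i$ with $|v|=1$. Expanding each factor and using the projection property gives

$$\operatorname{Tr}\sigma'S=2\operatorname{Re}\langle u,S\phi\rangle+O(\delta^2).$$

Let $P$ and $Q$ be the outcome distributions of $\varrho$ and $\sigma$ in this basis. Then $D(P,Q)\le\delta$. The distribution $Q$ is a product with marginals in $[\alpha,1-\alpha]$, so it is $O(\alpha^{-1/2})$-regular by Hoeffding's inequality.

The clipping argument for (18) applies both to $(\psi,\phi)$ and to $(\psi_P,\psi_Q)$, and the clipped expectations are the same in the two cases. Therefore

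$$\operatorname{Tr}\sigma'S=2\langle\psi_P,S\psi_Q\rangle+O(\delta^2\log(1/\delta))=\mathbb E_{Q^*}S+O(\delta^2\log(1/\delta)),$$

where $Q^*$ is a best product fit to $P$. The second equality uses Lemmas A.2(a) and A.3.

*The algorithm.* For distributions with covariance at most $I$, polynomial-time mean estimation has Euclidean error $O(\sqrt\beta)$ under $\beta$-corruption (Steinhardt et al., 2018; Diakonikolas & Kane, 2023). For a small constant $\beta=\beta(\alpha)$, this supplies a regular initial product fit in each basis. Apply Theorem 2.2 there with accuracy $\gamma^2$, and use the three fitted mean vectors as the Bloch coordinates of $\hat\sigma$.

By Theorem 2.2, Lemma A.2 and the last display, these coordinates are within Euclidean distance $O(\delta^{5/4}+\gamma)$ of those of $\sigma'$. All factors of both states have eigenvalues at least $\alpha/2$. The Bures distance $\sqrt{2(1-F)}$ between them is therefore at most

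$$\Big(\sum_i\big\|\sqrt{\hat\sigma_i}-\sqrt{\sigma_i'}\big\|_F^2\Big)^{1/2}=O(\delta^{5/4}+\gamma).$$

By the triangle inequality, the Bures distance from $\varrho$ to $\hat\sigma$ is at most $\delta+O(\delta^{5/4}+\gamma)$. Square this bound and rescale $\gamma$. ∎

## D. Proofs of the Lower Bounds

Let $G=N(0,1)$, with density $\varphi$, and let $S(x)=(x^2-1)/\sqrt2$. For a distribution $A$ on $\mathbb R$, put $\kappa=\langle\psi_A,S\psi_G\rangle$. By (7),

$$\mathrm{opt}(A)\le H^2(A,G)-c_0\kappa^2 \tag{19}$$

for an absolute $c_0>0$. The triangle inequality gives

$$H^2(\hat Q,G)\le\varepsilon^4\quad\Longrightarrow\quad H^2(A,\hat Q)\ge H^2(A,G)-2\varepsilon^2. \tag{20}$$

**Proof of Theorem 4.1.** Choose $R$ with $G([R,\infty))=\varepsilon$. Divide this tail into $a$ cells of equal $G$-mass, and each cell into $b$ subcells of equal mass. Select one subcell uniformly and independently in each cell. Let $A$ have density $\varphi$ outside the tail, $b\varphi$ on the selected subcells, and zero elsewhere.

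For every selection, $H^2(A,G)\le\varepsilon$. By Hölder's inequality, the selected subcells contribute at most $\sqrt b\,(\varepsilon/b)^{3/4}\|S\|_{L^4(G)}$ to $\kappa$. The complement of the tail contributes $-\int_R^\infty S\varphi$. For large $b$, this gives $|\kappa|=\Omega(\varepsilon\log(1/\varepsilon))$.

If $c$ and $\varepsilon$ are small, (19) and (20) show that a successful output on $A$ has $H^2(\hat Q,G)>\varepsilon^4$. A successful output on $G$ has $H^2(\hat Q,G)\le\varepsilon^4$.

However, the densities of $\mathbb E[A^{\otimes n}]$ and $G^{\otimes n}$ agree whenever no two observations share a tail cell. Their total variation distance is thus at most $n^2/a$. For large $a$, the estimator cannot succeed with probability $2/3$ in both cases. ∎

**Proof of Theorem 4.2.** For a unit vector $v$, let $P_v$ have law $A$ along $v$ and an independent standard Gaussian law on $v^\perp$. We use the following result (Diakonikolas, Kane & Stewart, 2017; for the testing form, see Diakonikolas & Kane, 2023, Chapter 8). If $A$ matches the first $j$ moments of $G$ and $\chi^2(A\|G)<\infty$, then for sufficiently large $d$, distinguishing $N(0,I_d)$ from the family $\{P_v\}$ requires $2^{d^{\Omega(1)}}$ statistical queries or tolerance $d^{-\Omega(j)}$.

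Put $R=\varepsilon^{-1/(4k)}$. Let $\pi$ be the unique polynomial of degree at most $2k$ with

$$\int_{-1}^1x^j\pi(x)\,dx=-\varepsilon\int_R^{R+1}x^j\,dx,\qquad j=0,\dots,2k.$$

The matrix of this linear system depends only on $k$, so $\sup_{[-1,1]}|\pi|=O_k(\varepsilon R^{2k})=O_k(\sqrt\varepsilon)$. For small $\varepsilon$, the function

$$\varphi+\varepsilon\mathbf 1_{[R,R+1]}+\pi\mathbf 1_{[-1,1]}$$

is therefore a density. Its law $A$ matches $2k$ moments of $G$, has finite $\chi^2$ divergence, and satisfies $H^2(A,G)=O_k(\varepsilon)$.

Write $\kappa=\langle\psi_A-\psi_G,S\psi_G\rangle$. On $[-1,1]$ we have $\sqrt{\varphi(\varphi+\pi)}-\varphi=\pi/2+O(\pi^2)$. The interval $[R,R+1]$ contributes $O(\sqrt\varepsilon\,R^2e^{-R^2/4})=O_k(\varepsilon)$. Hence

$$\kappa=-\frac\varepsilon2\int_R^{R+1}S(x)\,dx+O_k(\varepsilon),$$

and $\kappa^2\ge\varepsilon^2R^4/16=\varepsilon^{2-1/k}/16$ for small $\varepsilon$.

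Now $\mathrm{opt}(P_v)\le\mathrm{opt}(A)=O_k(\varepsilon)$ and $H(P_v,N(0,I_d))=H(A,G)$. For sufficiently small $c_k$, (19) shows that a successful output on $P_v$ satisfies

$$H^2(P_v,\hat Q)\le H^2(A,G)-\frac{c_0}{32}\varepsilon^{2-1/k}+\varepsilon^4<H^2(A,G)-2\varepsilon^2.$$

As in (20), this forces $H^2(\hat Q,N(0,I_d))>\varepsilon^4$. A successful output on $N(0,I_d)$ has $H^2(\hat Q,N(0,I_d))\le\varepsilon^4$. The learner therefore solves the testing problem, and the cited bound applies with $j=2k$. ∎
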